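# Seed-by-Seed Guarantees for Budgeted Profit Maximization, with Nearly Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Budgeted profit maximization (BPM) asks for a seed set $S$ of cost $c(S)\le B$ that maximizes $\Gamma(S)-c(S)$, where the influence $\Gamma$ is monotone and submodular and the cost $c$ is modular. Given a value oracle for $\Gamma$, the algorithm GEAR of Guo et al. earns at least $\frac12\big((1-\frac1e)\Gamma(S^*)-c(S^*)\big)$, where $S^*$ is optimal.

We prove a guarantee that depends on the *signature* of $S^*$, the list of marginal influences $w_o$ and costs $c_o$ of its seeds. Greedy selection started from every set of at most two nodes earns at least $\sum_{o\in S^*}\big((1-e^{-t_o})w_o-t_oc_o\big)$. This holds for all $t_o\ge0$ such that $\sum_o t_oc_o$, plus a reserve for three seeds, fits in the budget. The choice $t_o=1$ doubles the bound of GEAR, and unequal choices can beat every equal choice by an arbitrarily large factor. Enumerating $r$ more nodes secures the full profit of any $r$ seeds.

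We then show that these bounds are essentially optimal for general monotone submodular $\Gamma$ in the value oracle model. For a suitable $r=r(q,\epsilon)$, and for every signature and budget, no randomized algorithm with $O(n^q)$ queries can improve them by more than $\epsilon$ times the optimal profit. For independent cascades we give a sampling version of the algorithm, and a matching NP-hardness result for signatures made of a fixed number of large groups of identical seeds.

## 1 Introduction

In *influence maximization* [13], an advertiser picks seed users in a social network so that a cascade started from them reaches many people. *Profit maximization* [16] subtracts the payments to the seeds from the expected reach. Guo et al. [9] additionally cap these payments by a budget $B$, and call the result *budgeted profit maximization (BPM)*. Their main theorem [9, Theorem 3.1] states that a greedy algorithm, GEAR, returns a feasible set $S^o$ with

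$$\Gamma(S^o)-c(S^o)\ \ge\ \frac12\max_{S:\,c(S)\le B}\Big(\big(1-\tfrac1e\big)\Gamma(S)-c(S)\Big).\tag{1}$$

This bound loses in two ways. The first loss is the factor $1/2$. The second is shared by all bounds of the form $\alpha\Gamma(S)-\beta c(S)$: they apply the same discount to every seed of $S$. Cheap influence can be recovered almost entirely by spending a little extra on it, whereas expensive influence cannot.

For example, let $B=100$ and let $S^*$ consist of 200 seeds that each add influence 10. Half of them cost $0.01$ each and half cost $0.99$ each, so the optimal profit is 1900. Evaluated at $S^*$, bound (1) promises about 582, and removing the factor $1/2$ would give about 1164. Our theorem promises more than 1507.

Feige, Immorlica, Mirrokni and Nazerzadeh [5] introduced seed-by-seed accounting for problems without a budget, and we adopt their term *signature*. A hard budget raises two new issues. Extra spending on one seed must be withheld from another, and a single large seed may fail to fit. We resolve both, and determine up to an arbitrarily small error what polynomially many queries can achieve for each signature and budget.

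Our contributions are the following.

- We define a benchmark $\Phi_r(\sigma,B)$ for a signature $\sigma$. A deterministic algorithm attains it, with no error term, using $O(kn^{r+3})$ value queries, where $k$ is the largest size of a feasible set (Theorem 3.1).
- Already for $r=0$, the guarantee is at least twice the bound (1). It can exceed the best bound of the form $(1-e^{-t})\Gamma(S)-t\,c(S)$ by an arbitrarily large factor (Corollary 3.2 and Proposition 3.3). GEAR itself attains $\Phi_0/2$ (Proposition 3.4).
- Without an oracle, $O(n\epsilon^{-2}\log(n/\delta))$ reverse reachable sets preserve the guarantee with probability $1-\delta$, up to a factor $1-\epsilon$ on the influences (Theorem 3.5).
- For general monotone submodular functions and every signature of an optimal solution, $O(n^q)$ queries cannot beat $\Phi_r$ by more than $\epsilon$ times the optimal profit. Here $r$ depends only on $q$ and $\epsilon$ (Theorem 4.1). For grouped signatures, a matching NP-hardness result holds under independent cascades (Theorem 4.2).

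Our algorithm is the classical combination of enumeration and greedy selection, and it uses more queries than GEAR. What is new is the budgeted guarantee and its optimality.

## 2 Preliminary

Let $G=(V,E)$ be a directed graph with $n$ nodes. Node $v$ has cost $c_v>0$, and $V_B=\{v:c_v\le B\}$, which we assume is nonempty. For numbers $y_v$ indexed by nodes, write $y(S)=\sum_{v\in S}y_v$. Let $x^+=\max\{x,0\}$.

### 2.1 Problem Definition

**Influence.** In the *independent cascade (IC)* model, each edge is live independently with a given probability. The influence $\Gamma(S)$ is the expected number of nodes reachable from $S$ along live edges, counting $S$ itself. This function is monotone and submodular, with $\Gamma(\emptyset)=0$ [13]. Unless we name the IC model, $\Gamma$ is any function with these three properties, accessed through a value oracle. We write $\Delta(v\mid S)=\Gamma(S\cup\{v\})-\Gamma(S)$.

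**Budgeted profit maximization.** A set $S$ is *feasible* if $c(S)\le B$. Its *profit* is $\mathcal P(S)=\Gamma(S)-c(S)$. BPM asks for a feasible set $S^*$ of largest profit.

**Definition 2.1 (Signature).** A list $\sigma=(w_o,c_o)_{o\in O}$, with $O\subseteq V$ and $w_o\ge0$, is a *signature* of the instance if
$$\Gamma(T)\ge w(T)\qquad\text{for all }T\subseteq O.$$

To obtain one, order any set $O$ and let $w_o$ be the marginal influence of $o$ given its predecessors. Submodularity makes this a signature, and $w(O)=\Gamma(O)$. We call it a *marginal signature* of $O$.

For $o\in O$ and $t\ge0$, put
$$p_o=w_o-c_o,\qquad h_o(t)=(1-e^{-t})w_o-t\,c_o.$$
The function $h_o$ is concave and $h_o(0)=0$. If $w_o\ge c_o$, then $h_o(t)\le(1-e^{-t})p_o\le p_o$.

**Definition 2.2 (Plan).** Let $r\ge0$ be an integer. An *$r$-plan* for $\sigma$ consists of disjoint sets $F,D\subseteq O$ with $|F|\le r$, and numbers $t_o\ge0$ for $o\in D$, such that
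$$c(F)+\sum_{o\in D}t_oc_o+\max_{T\subseteq D,\ |T|\le3}\ \sum_{o\in T}(1-t_o)^+c_o\ \le\ B.\tag{2}$$
Its *value* is $p(F)+\sum_{o\in D}h_o(t_o)$. The benchmark $\Phi_r(\sigma,B)$ is the largest value of an $r$-plan.

Seeds in $F$ are credited in full. A seed in $D$ is allotted $t_oc_o$ units of budget and is credited with a $1-e^{-t_o}$ share of its influence. The example in the introduction uses $F=\emptyset$, with $t_o=5$ for the cheap seeds and $t_o=0.95$ for the others.

We call the last term on the left of (2) the *reserve*. It cannot be omitted. Take two nodes with additive influence 100 and cost 1 each, and let $B=1.9$. Without the reserve, $t_o=0.95$ would have value above 120, while the optimal profit is 99.

### 2.2 Profit Maximization

The following results are closest to ours.

- **GEAR** [9] selects nodes by marginal influence per unit cost, skips those that do not fit, and stops when no node is profitable. It returns the better of this set and the best feasible singleton, and satisfies (1).
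- **ROI Greedy** [12] applies the same selection rule without a budget. It earns at least $\Gamma(S^*)-c(S^*)-c(S^*)\ln\frac{\Gamma(S^*)}{c(S^*)}$, which is the maximum over $t$ of $(1-e^{-t})\Gamma(S^*)-t\,c(S^*)$. This bound is tight in terms of the two totals; see also [1].
- **Greedy-rate** [5] is an earlier form of that rule, analyzed for submodular facility location without a budget. It recovers $w_o-c_o-c_o\ln(w_o/c_o)=\max_t h_o(t)$ from each member of the optimum, and [5] proves a matching hardness result. Our benchmark extends this formula to hard budgets.
- **Distorted Greedy** [10] earns $(1-1/e)\Gamma(S^*)-c(S^*)$ under a cardinality constraint. Continuous methods give such bounds, up to a small error, for matroids [20] and for fractional solutions in solvable polytopes [6].
- **Greedy with enumeration** [14, 19] attains the ratio $1-1/e$ under a budget when costs are not subtracted. Enumerating pairs suffices [7, 15].

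### 2.3 Reverse Reachable Set

In the IC model, a random *reverse reachable set (RR-set)* $R$ consists of the nodes that reach a uniformly random target along freshly sampled live edges.

**Lemma 2.3** [2]. *For every $S\subseteq V$, $\Gamma(S)=n\cdot\Pr[S\cap R\ne\emptyset]$.*

For a collection $\mathcal R$ of RR-sets, $\Lambda_{\mathcal R}(S)$ denotes the number of them that meet $S$. It is a monotone submodular function of $S$.

## 3 Solutions for BPM

Section 3.1 treats the value oracle model, and Section 3.2 replaces the oracle by sampling. The proofs are in Section 3.3.

### 3.1 PEG Algorithm

Procedure Extend is the greedy loop of GEAR, started from a given set. Algorithm PEG (partial enumeration and greedy) tries all small starting sets. It needs no knowledge of signatures or plans.

```
Procedure Extend(A)
1  S ← A;  V' ← V_B \ A
2  while V' ≠ ∅ do
3      u ← a node of V' that maximizes Δ(u | S) / c_u
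4      if Δ(u | S) ≤ c_u then break
5      if c(S) + c_u ≤ B then add u to S, else reject u
6      remove u from V'
7  return S

Algorithm PEG(r)
1  for every feasible A with |A| ≤ r + 2, compute Extend(A)
2  return the most profitable set S^o among the results
```

**Theorem 3.1.** *For every integer $r\ge0$, PEG($r$) makes $O(kn^{r+3})$ value queries, where $k$ is the largest size of a feasible set. It returns a feasible set $S^o$ such that*
$$\Gamma(S^o)-c(S^o)\ \ge\ \Phi_r(\sigma,B)$$
*for every signature $\sigma$ of the instance.*

With $F=\emptyset$ and $D=O$, the left side of (2) is at most $\sum_o\max\{1,t_o\}c_o$. This gives a simpler form of the guarantee.

**Corollary 3.2.** *Let $O$ be a nonempty feasible set with marginal signature $(w_o,c_o)_{o\in O}$. If $t_o\ge0$ and $\sum_{o\in O}\max\{1,t_o\}c_o\le B$, then the output of PEG(0) satisfies*
$$\mathcal P(S^o)\ge\sum_{o\in O}\big((1-e^{-t_o})w_o-t_oc_o\big).$$
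*In particular, $\mathcal P(S^o)\ge(1-e^{-t})\Gamma(O)-t\,c(O)$ for $0\le t\le B/c(O)$. The case $t=1$ is (1) without the factor $1/2$.*

Equal values of $t_o$ may capture only a vanishing part of the guarantee, even if the comparison set is chosen as well as possible.

**Proposition 3.3.** *For every integer $d\ge1$, there is an IC instance whose optimal solution has a marginal signature $\sigma$ with $\Phi_0(\sigma,B)\ge5d/12$, while*
$$(1-e^{-t})\Gamma(S)-t\,c(S)\le 8/3\qquad\text{for every feasible }S\text{ and every }t\ge0.$$

Our analysis also strengthens (1) for GEAR itself, which uses $O(kn)$ queries.

**Proposition 3.4.** *Let $P_1=\max_{v\in V_B}\mathcal P(\{v\})^+$. For every signature $\sigma$, Extend($\emptyset$) earns at least $\Phi_0(\sigma,B)-P_1$. Hence GEAR earns at least $\Phi_0(\sigma,B)/2$.*

### 3.2 R-PEG Algorithm

For the IC model, algorithm R-PEG($r$) takes parameters $\epsilon,\delta\in(0,1)$. It draws a collection $\mathcal R$ of $\omega=\lceil12n\epsilon^{-2}\ln(3n/\delta)\rceil$ independent RR-sets. It then runs PEG($r$) on the function
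$$\Gamma'(S)=\frac{n\,\Lambda_{\mathcal R}(S)}{(1+\epsilon/2)\,\omega}.$$

**Theorem 3.5.** *With probability at least $1-\delta$, R-PEG($r$) returns a feasible set $S^o$ such that, for every signature $(w_o,c_o)_{o\in O}$ of the IC instance,*
$$\mathcal P(S^o)\ \ge\ \Phi_r\big(((1-\epsilon)w_o,\,c_o)_{o\in O},\,B\big).$$
*In particular, $\mathcal P(S^o)\ge(1-\epsilon)(1-1/e)\Gamma(S^*)-c(S^*)$.*

The sampling algorithm RAP of [9] guarantees half of the last expression. Its worst-case bound on the number of RR-sets is $O(n\epsilon^{-2}\max\{n,\ln(1/\delta)\})$, although it may stop earlier.

### 3.3 Theoretical Analysis

We first analyze one run of Extend. The exponential weights in the proof are those used for distorted objectives in [6, 10]. Case (i) with $A=\emptyset$ corresponds to the unbudgeted bound of [5].

**Lemma 3.6.** *Fix a signature, a feasible set $A\subseteq O$, a set $D\subseteq(O\cap V_B)\setminus A$, and numbers $t_o\ge0$ for $o\in D$. Suppose that in the run of Extend($A$), either*

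*(i) no node of $D$ is rejected, or*

*(ii) the first rejected node $z$ of $D$ satisfies $c(A)+\sum_{o\in D}t_oc_o+c_z\le B$.*

*Then Extend($A$) earns at least $p(A)+\sum_{o\in D}h_o(t_o)$.*

*Proof.* Follow the run until it ends in case (i), or until it picks $z$ in case (ii). Let $u_1,\dots,u_\ell$ be the nodes added up to that point. Put
$$S_i=A\cup\{u_1,\dots,u_i\},\qquad\rho_i=\Delta(u_i\mid S_{i-1})/c_{u_i}.$$
Let $\mu=\rho_{\ell+1}$ equal 1 in case (i) and $\Delta(z\mid S_\ell)/c_z$ in case (ii). The greedy rule and submodularity give $\rho_1\ge\dots\ge\rho_\ell\ge\mu\ge1$. During this part of the run, each node of $D$ is either already added or still in $V'$. Hence
$$\Delta(o\mid S_i)\le\rho_{i+1}c_o\qquad(o\in D,\ 0\le i\le\ell).$$

Fix $\lambda\ge\mu$. Let $i$ be the number of ratios among $\rho_1,\dots,\rho_\ell$ that exceed $\lambda$, so that $\rho_{i+1}\le\lambda$. For $T=\{o\in D:w_o>\lambda c_o\}$ we have
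$$w(A)+w(T)\le\Gamma(A\cup T)\le\Gamma(S_i\cup T)\le\Gamma(S_i)+\lambda c(T).$$
Equivalently,
$$\Gamma(A)+\sum_{j\le\ell:\ \rho_j>\lambda}\rho_jc_{u_j}\ \ge\ w(A)+\sum_{o\in D}(w_o-\lambda c_o)^+.$$

Substitute $\lambda=\mu e^s$, multiply by $e^{-s}$, and integrate over $s\ge0$. The $j$-th term on the left integrates to $(\rho_j-\mu)c_{u_j}$. With $x=c(S_\ell)-c(A)$, we obtain
$$\begin{aligned}\Gamma(S_\ell)-\mu x&\ge w(A)+\sum_{o\in D}\int_0^\infty(e^{-s}w_o-\mu c_o)^+\,ds\\&\ge w(A)+\sum_{o\in D}\big((1-e^{-t_o})w_o-\mu t_oc_o\big).\end{aligned}$$
The second step restricts each integral to $[0,t_o]$ and drops the positive part. Rearranging gives
$$\mathcal P(S_\ell)\ \ge\ p(A)+\sum_{o\in D}h_o(t_o)+(\mu-1)\Big(x-\sum_{o\in D}t_oc_o\Big).$$

In case (i) the last term is zero. In case (ii) it is nonnegative, because the rejection of $z$ implies $x>B-c(A)-c_z\ge\sum_{o\in D}t_oc_o$. Any node added later increases the profit. □

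**Proof of Theorem 3.1.** There are $O(n^{r+2})$ starting sets. Marginal influences change only when a node is added, so each run needs $O(kn)$ queries. Line 5 of Extend ensures feasibility.

Fix an $r$-plan $(F,D,t)$. Condition (2) says that
$$c(F)+\sum_{o\in D\setminus T}t_oc_o+\sum_{o\in T}\max\{1,t_o\}c_o\le B\qquad(T\subseteq D,\ |T|\le3).\tag{3}$$
In particular, $D\subseteq V_B$. Condition (3) is preserved if we delete a node from $D$ or decrease some $t_o$. Delete from $D$ all nodes with $w_o\le c_o$, and replace each remaining $t_o$ by $\min\{t_o,\ln(w_o/c_o)\}$. Neither change lowers the value, so we may assume
$$e^{-t_o}w_o\ge c_o\qquad(o\in D).\tag{4}$$

Let $\phi$ be the value of the plan. The gain from crediting a node $o\in D$ in full is
$$g_o=p_o-h_o(t_o)=e^{-t_o}w_o+(t_o-1)c_o\ \ge\ 0.$$

**Case 1: $|D|\le2$.** By (3), $A=F\cup D$ is feasible, and PEG tries it. Thus $\mathcal P(S^o)\ge\mathcal P(A)\ge p(A)\ge\phi$.

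**Case 2: $|D|\ge3$.** Let $o_1,o_2$ be the two nodes of $D$ with the largest gains. Put $A=F\cup\{o_1,o_2\}$ and $D'=D\setminus\{o_1,o_2\}$. By (3), $A$ is feasible, so PEG runs Extend($A$).

**Case 2.1.** No node of $D'$ is rejected. Lemma 3.6(i) gives profit at least $\phi+g_{o_1}+g_{o_2}\ge\phi$.

**Case 2.2.** Some node of $D'$ is rejected. Let $z$ be the first one, and let $\tau=\min\{1,t_z\}$. Define $t'_z=t_z-\tau$, and $t'_o=t_o$ for the other nodes of $D'$. Since $t'_z+1=\max\{1,t_z\}$, condition (3) with $T=\{o_1,o_2,z\}$ gives
$$c(A)+\sum_{o\in D'}t'_oc_o+c_z\le B.$$
Lemma 3.6(ii) therefore yields
$$\mathcal P(S^o)\ge\phi+g_{o_1}+g_{o_2}-\big(h_z(t_z)-h_z(t'_z)\big).$$

Let $y=e^{-t_z}w_z$. By (4), $y\ge c_z$, and so $g_z\ge y-(1-\tau)c_z\ge\tau y$. Convexity gives $e^\tau-1\le(e-1)\tau$ for $\tau\in[0,1]$. Hence
$$h_z(t_z)-h_z(t'_z)=(e^\tau-1)y-\tau c_z\le(e-1)g_z\le g_{o_1}+g_{o_2}.$$
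Thus $\mathcal P(S^o)\ge\phi$ in every case. □

As in [7, 15], two enumerated nodes suffice because $e-1<2$. Here the two nodes are chosen by their gains $g_o$, which depend on the plan.

**Proof of Proposition 3.3.** For $j=1,\dots,d$, take a star with $16^j+4^j$ nodes. Its edges point away from the center and have probability 1. The center costs $16^j$. Set $B=\sum_j16^j$, and give every leaf a cost above $B$. The optimal solution consists of all centers.

Write $m_j=4^{-j}$. Center $j$ has
$$h_j(t)=16^j\big((1+m_j)(1-e^{-t})-t\big).$$
The numbers $t_j=\ln(1+m_j)$ are at most 1, so they form a 0-plan. Moreover,
$$h_j(t_j)=16^j\big(m_j-\ln(1+m_j)\big)\ge16^j\Big(\frac{m_j^2}2-\frac{m_j^3}3\Big)\ge\frac5{12}.$$

For a common $t$ and a feasible $S$, the expression $(1-e^{-t})\Gamma(S)-t\,c(S)$ is at most $\sum_jh_j(t)^+$. From $1-e^{-t}\le t$ we get $h_j(t)\le4^jt$. From $1-e^{-t}\le t/(1+t/2)$ we see that $h_j(t)>0$ requires $4^jt<2$. The sum is therefore at most $2(1+\frac14+\frac1{16}+\cdots)=\frac83$. □

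Taking $K$ disjoint copies with budget $KB$ multiplies both bounds by $K$ and leaves singleton profits unchanged. For large $K$, the gap thus persists even if the uniform bounds are supplemented by the best singleton.

**Proof of Proposition 3.4.** Take an optimal 0-plan satisfying (4), and use Lemma 3.6 with $A=\emptyset$. If no node of $D$ is rejected, the profit is at least $\Phi_0$. Otherwise, let $z$ be the first rejected node of $D$ and reset $t_z$ to zero. By (3) with $T=\{z\}$, case (ii) applies. The value lost is at most $p_z\le\mathcal P(\{z\})\le P_1$.

GEAR earns at least as much as Extend($\emptyset$), whose profit is nonnegative. It therefore also earns at least $P_1$. Averaging the two lower bounds gives $\Phi_0/2$. □

**Proof of Theorem 3.5.** We use the standard Chernoff and union bound argument for RR-sets [2, 21], together with $\Gamma(S)\ge|S|$. Let $\hat\Gamma=n\Lambda_{\mathcal R}/\omega$. By Lemma 2.3, every nonempty $S$ satisfies
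$$\Pr\Big[|\hat\Gamma(S)-\Gamma(S)|>\frac\epsilon2\Gamma(S)\Big]\le2\exp\Big(-\frac{\epsilon^2\omega\,\Gamma(S)}{12n}\Big)\le2\Big(\frac\delta{3n}\Big)^{|S|}.$$
There are at most $n^i$ sets of size $i$. So the probability that some set violates the estimate is at most $2\sum_{i\ge1}(\delta/3)^i\le\delta$.

Outside this event, $(1-\epsilon)\Gamma\le\Gamma'\le\Gamma$ on all sets. Then $((1-\epsilon)w_o,c_o)_{o\in O}$ is a signature for $\Gamma'$. Apply Theorem 3.1 to $\Gamma'$, and use $\Gamma(S^o)\ge\Gamma'(S^o)$. □

## 4 Lower Bounds for BPM

We now show that the benchmark $\Phi_r$ cannot be raised substantially. Section 4.1 states the results, and Section 4.2 proves them.

### 4.1 Optimality of PEG

Let $S^*$ be an inclusion-minimal optimal solution. Each of its marginal signatures satisfies $w_o\ge\Delta(o\mid S^*\setminus\{o\})>c_o$. The next theorem thus covers all such signatures whenever the optimal profit is positive.

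**Theorem 4.1.** *For every $\epsilon\in(0,1/2]$ and integer $q\ge1$, there is an integer $r=O(q\,\epsilon^{-5}\log(1/\epsilon))$ with the following property.*

*Let $\sigma=(w_o,c_o)_{o\in O}$ be any nonempty finite list with $w_o>c_o>0$, and let $B\ge c(O)$. Consider any randomized algorithm that makes $O(n^q)$ value queries and returns a feasible set $S$. The algorithm may know $\sigma$. Then there is an instance with a monotone submodular $\Gamma$ and budget $B$ such that:*

*(a) some optimal solution $S^*$ has marginal signature $\sigma$ under every ordering;*

*(b) $\mathbb E[\mathcal P(S)]\le\Phi_r(\sigma,B)+\epsilon\,\mathcal P(S^*)$.*

On instances whose optimum has marginal signature $\sigma$, PEG($r$) has approximation ratio at least $\Phi_r(\sigma,B)/p(O)$. No $O(n^q)$-query algorithm improves this worst-case ratio by more than $\epsilon$. The same $r$ works for all $\sigma$ and $B$, however many seeds there are and however much their costs vary. In particular, the theorem limits every guarantee expressed through $\Gamma(S^*)$, $c(S^*)$, $|S^*|$ and $B$.

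**Remark.** Suppose $w(O)\ge(1+m)c(O)$ for some $m\in(0,1]$. The plan with all $t_o=\ln(1+m)$ has value at least $\big(1-\frac{\ln(1+m)}m\big)p(O)\ge m\,p(O)/4$. The bound in (b) is then at most $(1+4\epsilon/m)\,\Phi_r(\sigma,B)$.

The functions in Theorem 4.1 need not arise from cascades. For the IC model, we prove hardness for signatures that consist of a few large groups. Fix positive integers $W_j>C_j$ for $j=1,\dots,d$, and an integer $B_0\ge\sum_jC_j$. Let
$$\Psi=\max\Big\{\sum_j\big((1-e^{-x_j})W_j-x_jC_j\big)\ :\ x\ge0,\ \sum_jx_jC_j\le B_0\Big\}.$$
Call an instance *$(s,K)$-grouped* if its budget is $sB_0$ and it has a signature consisting, for each $j$, of $K$ nodes with $(w_o,c_o)=(sW_j/K,\ sC_j/K)$.

**Theorem 4.2.** *On every $(s,K)$-grouped instance with $K\ge3$, PEG(0) earns at least $(1-3/K)s\Psi$. Conversely, fix $\epsilon>0$ and $K_0$. Unless P = NP, no deterministic polynomial-time algorithm earns $s(\Psi+\epsilon)$ on all $(s,K)$-grouped IC instances with $K\ge K_0$, even if every edge has probability 1.*

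### 4.2 Theoretical Analysis

**Proof of Theorem 4.1.** We hide the optimum among decoys, following Nemhauser and Wolsey [17] and Vondrák [22]. As in [18], we add up hard functions on disjoint ground sets. An arbitrary signature brings a further difficulty: some seeds have too few similar seeds to be hidden among them. We leave these seeds visible, and show that a plan can match whatever an algorithm earns from them.

It suffices to prove (b) with $12\epsilon$ in place of $\epsilon$. Measure influences, costs and the budget in units of $p(O)$, so that $p(O)=1$. Set
$$\gamma=\epsilon^2,\quad J=\Big\lceil\frac{3\ln(1/\epsilon)}{\ln(1+\gamma)}\Big\rceil,\quad\theta=\frac\epsilon{J+1},\quad\eta=\frac{\gamma\theta}q,\quad r=\Big\lceil\frac1\eta\Big\rceil.$$

Call $o$ *big* if $p_o\ge\eta$, and *small* otherwise. There are at most $r$ big seeds. Let $m_j=\epsilon(1+\gamma)^j$ for $j\ge0$. Place each small seed $o$ in the class $O_j$ with the least $j$ such that $p_o/c_o\le m_j$. A class is *heavy* if $p(O_j)\ge\theta$, and *light* otherwise.

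**Step 1: the building block.** Define
$$\psi(x)=\begin{cases}x,&0\le x\le\gamma,\\1+\gamma-e^{\gamma-x},&x\ge\gamma,\end{cases}$$
and, for $a\in[0,1]$ and $b\ge0$,
$$H(a,b)=\begin{cases}\psi(a+b),&a\le\gamma,\\1+\gamma-(1+\gamma-a)e^{-b},&a\ge\gamma.\end{cases}$$
The function $H$ is continuously differentiable, with
$$\partial_aH=e^{-(b+\min\{a,\gamma\}-\gamma)^+},\qquad\partial_bH=\big(1-(a-\gamma)^+\big)\,\partial_aH.$$
Both derivatives lie in $[0,1]$ and are nonincreasing in both variables. So if $a(S)\le1$ and $b(S)$ are nonnegative modular functions, then $H(a(S),b(S))$ is monotone and submodular. The same holds for its minimum with 1.

Since $\partial_aH\ge\partial_bH$, we have $H(a,b)\ge H(0,a+b)$. Together with the definitions, this gives
$$H(a,0)=a,\qquad\psi(a+b)\le H(a,b)\le a+b,\qquad\psi(x)\le1-e^{-x}+\gamma.\tag{5}$$
Also, $\psi(x)\ge1$ for $x\ge L:=\gamma+\ln(1/\gamma)$.

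**Step 2: the instance.** Each big seed and each seed of a light class becomes one node. These nodes form the visible set $U$.

For each heavy class $j$, the set $V_j$ contains $N$ copies of every $o\in O_j$, where $N$ is chosen later. Each copy inherits $c_o$ and $p_o$. One copy of each $o$, chosen uniformly and independently, is *real*. The others are *decoys*.

Let $a_j(S)$ be the sum of $p_o/p(O_j)$ over the real nodes of $S\cap V_j$, and let $b_j(S)$ be the same sum over its decoys. Put
$$x_j=a_j+b_j,\qquad\tilde C_j=p(O_j)/m_j,\qquad\tilde W_j=\tilde C_j+p(O_j).$$
Sums over $j$ below range over the heavy classes. Note that $\sum_j\tilde W_j\le1+1/\epsilon\le2/\epsilon$. Define
$$\Gamma(S)=w(S\cap U)+\sum_j\Big(\tilde W_j\min\{1,H(a_j,b_j)\}+c(S\cap V_j)-x_j\tilde C_j\Big).$$
The function $c(S\cap V_j)-x_j\tilde C_j$ is modular, with coefficients $c_o-p_o/m_j\ge0$. Hence $\Gamma$ is monotone and submodular, and $\Gamma(\emptyset)=0$. The profit is
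$$\mathcal P(S)=p(S\cap U)+\sum_j\Big(\tilde W_j\min\{1,H(a_j,b_j)\}-x_j\tilde C_j\Big).\tag{6}$$

Let $S^*$ consist of $U$ and all real nodes. It is feasible. By (5), $\mathcal P(T)=p(T)$, and so $\Gamma(T)=w(T)$, for every $T\subseteq S^*$. For an arbitrary set, the $j$-th term of (6) is at most $\tilde W_j\min\{1,x_j\}-x_j\tilde C_j\le p(O_j)$. Thus no set has profit above $1=\mathcal P(S^*)$. This proves (a).

**Step 3: the real nodes stay hidden.** Define $\bar\Gamma$ and $\bar{\mathcal P}$ by replacing each $H(a_j,b_j)$ with $\psi(x_j)$. Since $\psi$ is increasing and concave, $\bar\Gamma$ is also a valid instance. It does not depend on which copies are real.

Fix a set $S$. If $\Gamma(S)\ne\bar\Gamma(S)$, then by (5) some heavy class has $x_j<L$ and $a_j>\gamma$.

- The first condition does not depend on the random choices. It forces $|S\cap V_j|\le M:=L/\min_op_o$.
- The second condition requires at least $q+1$ real nodes in $S\cap V_j$, since each contributes less than $\eta/\theta=\gamma/q$.

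Any $q+1$ given copies are all real with probability at most $N^{-(q+1)}$. Therefore
$$\Pr[\Gamma(S)\ne\bar\Gamma(S)]\le|O|\,(M/N)^{q+1}.$$

Fix the random bits of the algorithm and run it on $\bar\Gamma$, counting its output as one more query. Since $n\le|O|N$, it queries $O(N^q)$ sets, with a constant independent of $N$. With probability $1-O(1/N)$, the functions $\Gamma$ and $\bar\Gamma$ agree on all these sets, and the run on $\Gamma$ is identical. Profits never exceed 1. So for large $N$, some choice of real nodes satisfies
$$\mathbb E[\mathcal P(S)]\le\max_{S':\,c(S')\le B}\bar{\mathcal P}(S')+\epsilon.\tag{7}$$

**Step 4: from a feasible set to a budget allocation.** Fix a feasible set $S$. Let $F$ be the set of its big seeds, and $Y$ the set of its seeds from light classes. Put $y_j=(1-e^{-x_j})\tilde W_j-x_j\tilde C_j$. By (5) and $\gamma\sum_j\tilde W_j\le2\epsilon$,
$$\bar{\mathcal P}(S)\le p(F)+p(Y)+\sum_jy_j+2\epsilon.$$
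We now assign a number $t_o$ to each small seed. It is zero unless specified below.

*Class 0, if heavy.* Here $\tilde W_0=(1+\epsilon)\tilde C_0$ and $\tilde C_0\le1/\epsilon$. Maximizing over $x_0$ gives $y_0\le\tilde C_0(\epsilon-\ln(1+\epsilon))\le\epsilon/2$. We give up this amount.

*Heavy classes $j\ge1$.* Set $t_o=x_j/(1+\gamma)$ for $o\in O_j$. The definition of the class gives $\tilde C_j\le c(O_j)\le(1+\gamma)\tilde C_j$, and hence $w(O_j)\ge\tilde W_j$. Using the concavity of $1-e^{-x}$, we get
$$\sum_{o\in O_j}t_oc_o\le x_j\tilde C_j\le c(S\cap V_j),$$
$$\sum_{o\in O_j}h_o(t_o)\ge\frac{1-e^{-x_j}}{1+\gamma}\tilde W_j-x_j\tilde C_j\ge y_j-\gamma\tilde W_j.$$
These classes lose at most $2\epsilon$ in total.

*Light classes.* We claim that their numbers can be chosen so that
$$\sum_{o\in Y}t_oc_o\le c(Y),\qquad\sum_{o\in Y}h_o(t_o)\ge p(Y)-4\epsilon.\tag{8}$$
If $p(Y)<\epsilon$, zeros suffice. Otherwise, let $i$ be the least index such that the seeds of $Y$ in classes $0,\dots,i$ have total profit at least $\epsilon$. These seeds satisfy $c_o\ge p_o/m_i$, so $c(Y)\ge\epsilon/m_i$.

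Let $Y'$ consist of the seeds of $Y$ in classes above $i+J$. Each class contributes less than $\theta$ to $p(Y)$, so
$$p(Y\setminus Y')\le\epsilon+(J+1)\theta=2\epsilon.$$
Every seed of $Y'$ has $p_o/c_o>m_{i+J}\ge m_i/\epsilon^3$, which gives $c(Y')\le\epsilon^3/m_i$. Set $t_o=1/\epsilon$ on $Y'$. Then
$$\sum_{o\in Y'}t_oc_o\le\epsilon^2/m_i\le\min\{c(Y),\epsilon\}.$$
Since $e^{-1/\epsilon}\le\epsilon$ and $w_o\ge p_o$, it follows that
$$\sum_{o\in Y'}h_o(t_o)\ge(1-\epsilon)p(Y')-\epsilon\ge p(Y)-4\epsilon.$$
This proves (8).

Combining the three parts, we have
$$c(F)+\sum_{o\text{ small}}t_oc_o\le B,\qquad\bar{\mathcal P}(S)\le p(F)+\sum_{o\text{ small}}h_o(t_o)+8.5\,\epsilon.\tag{9}$$

**Step 5: making room for the reserve.** Let $B'=B-c(F)$, and let $D$ consist of the small seeds of cost at most $\epsilon B'/3$. Then $(F,D,(1-\epsilon)t)$ is an $r$-plan, because it allots at most $(1-\epsilon)B'$ to $D$ and its reserve is at most $\epsilon B'$.

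Since $c(O)\le B$, the small seeds cost at most $B'$ in total. Hence at most $3/\epsilon$ of them lie outside $D$. Each has $h_o(t_o)\le p_o<\eta\le\epsilon^3$, so omitting them loses at most $3\epsilon^2\le1.5\,\epsilon$.

For $o\in D$, concavity gives $h_o((1-\epsilon)t_o)\ge(1-\epsilon)h_o(t_o)\ge h_o(t_o)-\epsilon p_o$. Scaling therefore loses at most $\epsilon$ in total.

With (9), we conclude that $\bar{\mathcal P}(S)\le\Phi_r(\sigma,B)+11\epsilon$ for every feasible $S$. Inequality (7) completes the proof. □

For Theorem 4.2 we use the following extension of Feige's theorem [4].

**Lemma 4.3** [3, Proposition 3.2]. *Fix $M>1$ and $0<\xi<1/e$. Given an integer $K$, a universe $X$, and a family $\mathcal A$ of subsets of $X$, each of size $|X|/K$, it is NP-hard to distinguish between these cases:*

*(yes) some $K$ sets cover $X$;*

*(no) for every $x\le M$, any $xK$ sets cover at most $(1-e^{-x}+\xi)|X|$ elements.*

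**Proof of Theorem 4.2.** Let $x$ attain $\Psi$, and set $t_o=(1-3/K)x_j$ on group $j$. Each node of the signature costs at most $sB_0/K$, so the reserve is at most $3sB_0/K$. This is therefore a 0-plan. By concavity, its value is at least $(1-3/K)s\Psi$. Theorem 3.1 gives the first claim.

For the second claim, choose $0<\xi<1/e$ with $\xi(1+\sum_jW_j)<\epsilon$. Apply Lemma 4.3 with $M=\ln(1/\xi)$. The bound in the no case then holds for all $x$, since it is trivial for $x>M$. Inputs with $K<K_0$ can be decided by exhaustive search, so assume $K\ge K_0$.

Let $Q=\lceil d|\mathcal A|/\xi\rceil$ and $s=Q|X|$, and set the budget to $sB_0$. For each $j$, build a separate graph with:

- one node of cost $sC_j/K$ for each set of $\mathcal A$;
- $QW_j$ nodes of cost $2sB_0$ for each element of $X$;
- an edge of probability 1 from each set node to every copy of each of its elements.

In the yes case, the $K$ covering sets are disjoint. Their nodes show that the instance is $(s,K)$-grouped.

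In the no case, consider a feasible seed set. It contains only set nodes, say $x_jK$ of them in graph $j$, where $\sum_jx_jC_j\le B_0$. The seeds themselves contribute at most $d|\mathcal A|\le\xi s$ to the influence. The profit is therefore at most
$$s\Big(\Psi+\xi\sum_jW_j+\xi\Big)<s(\Psi+\epsilon).$$

The construction has polynomial size, and profits in it can be computed by graph search. An algorithm with the stated guarantee would thus distinguish the two cases. □

## 5 Additional Related Works

Gong et al. [8] give constant bicriteria guarantees for a submodular function minus a modular function under a knapsack constraint. Like (1), these depend only on the totals of the comparison set. For knapsack-constrained maximization without subtracted costs, Jiang et al. [11] recently attained the ratio $1-1/e$ with $O(n^2)$ queries.

Rubinstein and Zhao [18] show that greedy selection is optimal for every distribution of cardinality budgets. Their hard instances are weighted disjoint sums of standard hard instances, as are those of Theorem 4.2. They consider unit costs and large budgets, with no cost term in the objective. Zhang et al. [23] compute data-dependent upper bounds on the budgeted optimum. Such bounds evaluate a particular run, whereas Theorem 4.1 concerns all algorithms with polynomially many queries.

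## 6 Conclusion

We replaced the guarantee (1) for BPM by a benchmark that allots budget to each seed separately. Greedy selection with enumeration attains this benchmark. For general monotone submodular functions, polynomially many value queries cannot beat it by more than $\epsilon$ times the optimal profit, for any signature and budget, once a sufficiently large constant number of nodes is enumerated.

Two questions remain open. The first is whether $\Phi_0$ can be attained with $O(n^2)$ queries, perhaps by the methods of [11]. The second is to determine the best guarantee within a factor $1+\epsilon$ when $\Gamma(S^*)/c(S^*)$ tends to 1, where the additive error in Theorem 4.1 can exceed the benchmark.
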